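# ZEROS OF THE DENSITY LIMIT THE UNIFORM STRONG CONVERGENCE RATE OF WEIGHTED NEAREST NEIGHBOR ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Zhao found a smooth density on the line at which no choice of $k$ gives the $k$-NN density estimate a uniform error $o(n^{-2/7})$. We show that combining many values of $k$ with signed weights does not remove this obstruction. Let $f$ be a bounded density on $R^d$ which is $C^\infty$ near a zero of finite order $m$, and let $\delta>0$. Then no linear combination of the $k$-NN estimates with $k\le n^{1-\delta}$ has uniform error
$$o\big((\log n/n)^{m/(d+3m)}\big)\quad a.s.$$
The weights are nonrandom and do not vary with the point of estimation, but they may have any sign and size and may depend on $n$ and $f$. With no restriction on $k$, the bound with $m=2$ holds at one of three fixed smooth densities. Conversely, for a Hölder density of order $\lambda\ge2$, an explicit extrapolation rule attains the rate $(\log n/n)^{\lambda/(d+3\lambda)}$ if and only if $f^{1/\lambda}$ is Lipschitz.

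## §1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^d$ with law $\mu$ and density $f$. Write $B(x,r)$ for the closed Euclidean ball, $v$ for the volume of $B(0,1)$, and $R_k(x)$ for the $k$th smallest of $|X_1-x|,\dots,|X_n-x|$. The nearest neighbor estimate of Loftsgaarden and Quesenberry [1] is
$$\hat f_{n,k}(x)=k/[nvR_k(x)^d].\tag{1}$$
Its uniform strong consistency is due to Devroye and Wagner [2]. To discuss rates, put $\|g\|=\sup_x|g(x)|$ and
$$\varepsilon_n(\lambda)=(\log n/n)^{\lambda/(d+3\lambda)}.\tag{2}$$
We say that $f$ satisfies the *$\lambda$-condition* if its derivatives of orders $0,\dots,\ell=\lceil\lambda\rceil-1$ are bounded and those of order $\ell$ are Hölder continuous with exponent $\lambda-\ell$. For $d=1$, continuing work of Chen Xiru, Yang and Zhao [3] obtained the following.

1) Under the $\lambda$-condition with $0<\lambda\le2$, a suitable $k$ gives $\|\hat f_{n,k}-f\|=O(\varepsilon_n(\lambda))$ a.s., and the power of $n$ cannot be improved.

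2) For the $C^\infty$ density proportional to $x^2\exp\{1/(x^2-1)\}$ on $(-1,1)$, no sequence $k$ gives $\|\hat f_{n,k}-f\|=o(n^{-2/7})$ a.s.

Faster uniform rates were obtained by Mack [4] and by Zhao and Lai [5], under hypotheses that keep $f$ positive on the region considered.

Statement 2) does not say whether the method is at fault or only its simplest form. The kernel estimate with a positive kernel also gains nothing from more than two derivatives, and signed kernels cure this completely. The corresponding device for nearest neighbors is to combine several values of $k$. Weighted density estimates are studied in [6] and [7], and signed weights cancel terms of the bias at a point where $f>0$ [7]. They also give faster rates in classification [8] and entropy estimation [9]. We know of no earlier result on how much they can improve the uniform rate when $f$ has zeros.

For $w=(w_1,\dots,w_n)\in R^n$, and for $\gamma=1$ or any fixed $\gamma<0$, define
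$$S_w(x)=\sum_{k=1}^nw_k\hat f_{n,k}(x)^\gamma,\qquad \hat f_{n,w}(x)=S_w(x)^{1/\gamma},\tag{3}$$
with $\hat f_{n,w}(x)=0$ when $S_w(x)$ is not a positive number. The case $\gamma=1$ gives all linear combinations; replacing their negative values by $0$ only reduces the error. The case $\gamma=-q/d$ gives the estimates built on weighted sums of $R_k(x)^q$, such as those of [6].

We call $x_0$ a *smooth zero of order $m$* if $f$ is $C^\infty$ near $x_0$, $f(x_0)=0$, and the first nonzero term of the Taylor series at $x_0$ has degree $m$. Such an $m$ is even. Our results are the following three theorems, of which the second is the main one.

**Theorem 1.** *Let $\lambda\ge2$ and let $f$ satisfy the $\lambda$-condition. Put $J=\lceil\lambda/2\rceil$, and define $\omega_1,\dots,\omega_J$ and $k$ by*
$$\sum_j\omega_j=1,\qquad\sum_j\omega_jj^{2i/d}=0\quad(1\le i<J),\tag{4}$$
$$k=\big[n^{2\lambda/(d+3\lambda)}(\log n)^{(d+\lambda)/(d+3\lambda)}\big].\tag{5}$$
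*Then*
$$\Big\|\sum_{j=1}^J\omega_j\hat f_{n,jk}-f\Big\|=O(\varepsilon_n(\lambda))\quad a.s.\tag{6}$$
*if and only if $f^{1/\lambda}$ is Lipschitz on $R^d$.*

**Theorem 2.** *Let $f$ be any bounded density with a smooth zero of order $m$. Let $0<\delta<1$, and let $\gamma=1$ or $\gamma<0$. There are $c,\alpha>0$ and $n_0$ such that, for all $n\ge n_0$ and all $w\in R^n$ with $w_k=0$ for $k>n^{1-\delta}$,*
$$P\{\|\hat f_{n,w}-f\|>c\,\varepsilon_n(m)\}\ge\alpha.\tag{7}$$
*Consequently, for every nonrandom sequence $w=w(n)$ of such weights,*
$$\limsup_{n\to\infty}\|\hat f_{n,w}-f\|/\varepsilon_n(m)\ge c\quad a.s.\tag{8}$$

**Theorem 3.** *There are three compactly supported $C^\infty$ densities on $R^d$ with the following property. For $\gamma=1$ or $\gamma<0$ there are $c,\alpha>0$ such that, for all large $n$ and every $w\in R^n$, inequality (7) with $m=2$ holds for at least one of them. For every nonrandom sequence of weights, (8) with $m=2$ holds for at least one of them.*

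Under the $2$-condition, $\sqrt f$ is always Lipschitz, by Glaeser's inequality $|\nabla f|^2\le Cf$ [10]. Also $Jk\le n^{2/3}$ in Theorem 1 for large $n$. So Theorems 1 and 2 together determine the best rate, logarithm included.

**Corollary.** *Let $f$ satisfy the $m$-condition and have a smooth zero of order $m$. If $m>2$, suppose also that $f^{1/m}$ is Lipschitz. Fix $0<\delta\le1/3$. Among linear combinations of $\hat f_{n,k}$, $k\le n^{1-\delta}$, with nonrandom weights, the best uniform strong rate at $f$ is exactly $\varepsilon_n(m)$. For $m=2$ the unweighted estimate attains it.*

For the density in 2), this best rate is $(\log n/n)^{2/7}$. For the analytic density proportional to $x^me^{-x^2}$ it is $(\log n/n)^{m/(1+3m)}$. Thus the order of the zero takes the place of the smoothness in the exponent of Yang and Zhao. For a normal density in any dimension, Theorem 1 gives every exponent below $1/3$.

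Since (7) is uniform in $w$, it also covers weights computed from an independent sample. We make no claim about weights that vary with $x$ or are computed from $X_1,\dots,X_n$. A remark in §2 shows how a change outside the class (3) recovers the rate of kernel estimates.

For linear combinations, the source of the obstruction is an exact identity (Lemma 2). At a homogeneous zero of degree $m$, the population version of (1) multiplies the Taylor term of degree $m$ by $d/(d+m)$, whatever $k$ is. Comparing different values of $k$ therefore cannot reveal this error. The main work is to turn this into a bound for weights whose size and oscillation are unrestricted.

Terrell and Scott [11] found a different failure of bias reduction, caused by the tails, for Abramson's kernel estimate. Conditions that bound derivatives by powers of $f$ are studied by Ray and Schmidt-Hieber [12]. In §3 we use the standard second moment method for mixtures [13], and an inequality for polynomials that goes back to Bourgain, in the form given in [14]. Formula (21) is in the spirit of Calderón's reproducing formula.

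## §2. Strong Convergence Rate of the Extrapolated Estimate

Constants in this section depend on neither $n$ nor $x$. For a locally integrable $g\ge0$, let $r_x^g(p)$ be the least $r$ with $\int_{B(x,r)}g=p$. The *profile* of $g$ at $x$ is
$$h_x^g(p)=p/[v\,r_x^g(p)^d].\tag{9}$$
We omit the superscript when $g=f$.

**Lemma 1.** *Let $\mu_n$ be the empirical measure. Almost surely, for all large $n$ and all open or closed balls $B$,*
$$|\mu_n(B)-\mu(B)|\le C\Big(\sqrt{\mu(B)\log n/n}+\log n/n\Big).\tag{10}$$

*Proof.* Apply the relative deviation inequalities of Vapnik and Chervonenkis (see [15]) to the class of balls with error probability $n^{-2}$, and use the Borel–Cantelli lemma. ∎

**Lemma 2.** *Let $Q\ge0$ be a homogeneous polynomial of degree $m\ge1$, and let $\theta$ be a unit vector with $Q(\theta)>0$. For every $p>0$, the function $u\mapsto h^Q_{u\theta}(p)$ is analytic near $0$, and its coefficient of $u^m$ is $\frac d{d+m}Q(\theta)$.*

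*Proof.* Put $D=d+m$. Since $h^Q_{u\theta}(vs^D)=s^mh^Q_{u\theta/s}(v)$, we may take $p=v$. Let $W(z)$ be the mean of $Q$ over $B(z\theta,1)$. It is a polynomial of degree $m$ with leading coefficient $Q(\theta)$, and $W(0)>0$.

With $z=u/r$, the ball $B(u\theta,r)$ has mass $v$ exactly when $r^DW(z)=1$. Hence
$$u=zW(z)^{-1/D},\qquad h=r^{-d}=W(z)^{d/D}.$$
The first relation is an analytic change of variable near $0$. As in Lagrange's inversion formula, the required coefficient is
$$\operatorname{Res}\frac h{u^m}\frac{du}u=\operatorname{Res}_{z=0}\frac W{z^m}\Big(\frac1z-\frac{W'}{DW}\Big)=Q(\theta)\Big(1-\frac mD\Big).\qquad∎$$

**Proof of Theorem 1.** Write $\varepsilon=\varepsilon_n(\lambda)$ and $p=k/n$. By (5), $p\sim\varepsilon^{(d+\lambda)/\lambda}$ and $\log n/k\sim\varepsilon^2$. Let $p_j$ be the $\mu$-measure of $B(x,R_{jk}(x))$, and let $\bar f_j$ be the mean of $f$ over this ball. Apply (10) to the ball and to its interior. Almost surely, for large $n$, uniformly in $x$ and $j\le J$,
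$$p_j=jp(1+O(\varepsilon)),\qquad\hat f_{n,jk}(x)=\bar f_j(1+O(\varepsilon)).\tag{11}$$

*Sufficiency.* Let $f^{1/\lambda}$ have Lipschitz constant $C_0$. Put $a=f(x)$, and let $C_1\ge1$ be a large constant.

Suppose first that $a\le C_1\varepsilon$. If $R_{jk}(x)\le\varepsilon^{1/\lambda}$, then $\bar f_j\le(a^{1/\lambda}+C_0\varepsilon^{1/\lambda})^\lambda\le C\varepsilon$. Otherwise $\bar f_j\le Cp\varepsilon^{-d/\lambda}\le C\varepsilon$. So the error at $x$ is $O(\varepsilon)$.

Now let $a>C_1\varepsilon$. Put $\rho=a^{1/\lambda}$ and $g(z)=f(x+\rho z)/a$. On $|z|\le r_0=1/(2C_0)$ we have $2^{-\lambda}\le g\le2^\lambda$, and $g$ differs from its Taylor polynomial of degree $\ell$ by at most $C|z|^\lambda$. That polynomial is bounded on a fixed ball, so its coefficients are bounded. The mean of $g$ over $B(0,r)$ is therefore
$$\bar g(r)=q(r)+O(r^\lambda),\qquad r\le r_0,$$
where $q$ is an even polynomial with bounded coefficients and $q(0)=1$.

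Put $r_j=R_{jk}(x)/\rho$ and $\sigma=(p/(va\rho^d))^{1/d}$. By (11),
$$r_j\bar g(r_j)^{1/d}=j^{1/d}\sigma(1+O(\varepsilon)),\qquad\sigma^\lambda\le C(\varepsilon/a)^{(d+\lambda)/d}\le C\varepsilon/a.\tag{12}$$
Thus $\sigma$ is small when $C_1$ is large. Since $r^d\bar g(r)\ge2^{-\lambda}\min(r,r_0)^d$, we get $r_j\le C\sigma$.

On a fixed neighborhood of $0$, the odd function $rq(r)^{1/d}$ has an odd inverse whose derivatives of each order are bounded uniformly in $x$. Let $\varphi$ be $q$ composed with this inverse. Then $\varphi$ is even, $\varphi(0)=1$, and (12) gives
$$\bar g(r_j)=\varphi(j^{1/d}\sigma)+O(\varepsilon+\sigma^\lambda).$$
By (4) and Taylor's formula, $\sum_j\omega_j\varphi(j^{1/d}\sigma)=1+O(\sigma^{2J})$, and $2J\ge\lambda$. Since $\bar f_j=a\bar g(r_j)$, the error at $x$ is at most $Ca(\varepsilon+\sigma^\lambda)\le C\varepsilon$.

*Necessity.* Suppose that $f^{1/\lambda}$ is not Lipschitz, and fix a sample sequence satisfying (6) and (11). There are points $x_i$ with $a_i=f(x_i)>0$ and $|\nabla f(x_i)|/a_i^{1-1/\lambda}\to\infty$. Put
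$$\rho_i=\min_{1\le j\le\ell}\big(a_i/|\nabla^jf(x_i)|\big)^{1/j},\qquad g_i(z)=f(x_i+\rho_iz)/a_i.$$
Then $\rho_i^\lambda/a_i\to0$, and so $\rho_i\to0$. The largest of $|\nabla^jg_i(0)|$, $1\le j\le\ell$, equals $1$, and the Taylor remainder of $g_i$ is at most $C|z|^\lambda\rho_i^\lambda/a_i$. Along a subsequence, $g_i$ therefore converges locally uniformly to a nonconstant polynomial $Q^*\ge0$.

Fix $z\in R^d$ and $\tau>0$. The ratio of consecutive values of $p=p(n)$ tends to $1$, so we can choose $n_i\to\infty$ with $p(n_i)\sim\tau a_i\rho_i^d$. Then
$$\varepsilon_{n_i}(\lambda)/a_i=O\big((\rho_i^\lambda/a_i)^{d/(d+\lambda)}\big)\to0.$$
By (11), the ball with center $z$ and radius $R_{jk}(x_i+\rho_iz)/\rho_i$ has $g_i$-mass tending to $j\tau$. The $Q^*$-mass of $B(z,r)$ increases strictly with $r$, so this radius tends to $r_z^{Q^*}(j\tau)$. Evaluating (6) at $x_i+\rho_iz$ and dividing by $a_i$, we obtain
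$$\sum_j\omega_jh_z^{Q^*}(j\tau)=Q^*(z)\qquad(z\in R^d,\ \tau>0).\tag{13}$$

Let $m$ be the degree of $Q^*$ and $Q\ge0$ its leading homogeneous part. By scaling, (13) also holds for $\rho^{-m}Q^*(\rho\,\cdot)$. Letting $\rho\to\infty$, and using the same convergence of radii, we get (13) for $Q$. Take $z=u\theta$ with $Q(\theta)>0$ and compare coefficients of $u^m$. Lemma 2 and $\sum\omega_j=1$ give $d/(d+m)=1$, a contradiction. ∎

**Remark.** Adding a uniform background removes the zeros. Let
$$R_k^+(x)=\inf\{r:\mu_n(B(x,r))+vr^d\ge k/n\},\qquad\hat f^+_{n,k}(x)=k/[nvR_k^+(x)^d]-1.$$
Assume only the $\lambda$-condition, $\lambda\ge2$, and take $\varepsilon=(\log n/n)^{\lambda/(d+2\lambda)}$ and $k=[\varepsilon^{-2}\log n]$. Inequality (10) stays true when Lebesgue measure is added to $\mu$ and $\mu_n$, so (11) holds for $f+1$ and $\hat f^+_{n,jk}+1$. The second case of the sufficiency proof then applies at every $x$, with $a=f(x)+1$ and $\rho=1$, because $g$ is bounded above and below and $\sigma^\lambda\le Cp^{\lambda/d}\le C\varepsilon$. Hence $\|\sum_j\omega_j\hat f^+_{n,jk}-f\|=O(\varepsilon)$ a.s.

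## §3. Lower Bounds for $\sup_x|\hat f_{n,w}(x)-f(x)|$

Here $\gamma$ is fixed. Constants $C$, and those implied by $O$ and $\asymp$, are independent of $n$, of $w$, of the scale $t$ used below, and of the small number $c$ in (7). The meaning of "large $n$" may depend on $c$ but never on $w$. We fix a smooth cutoff $\zeta$ with $0\le\zeta\le1$, $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$.

Let $U_1<\dots<U_n$ be uniform order statistics on $(0,1)$. Define the random linear functional
$$T(g)=\sum_kw_k\Big(\frac k{nU_k}\Big)^\gamma g(U_k).\tag{14}$$
For each $x$, the vector $(R_k(x))_k$ has the law of $(r_x(U_k))_k$. Hence $S_w(x)$ has the law of $T(h_x^\gamma)$. The functional $T$ depends on neither $x$ nor $f$. We use this equality of laws only for one point at a time.

Call $w$ *$(\epsilon,\alpha)$-accurate for $f$* if $P\{\|\hat f_{n,w}-f\|>\epsilon\}\le\alpha$. In that case the mean value theorem gives
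$$P\{|T(h_x^\gamma)-f(x)^\gamma|>C\epsilon f(x)^{\gamma-1}\}\le\alpha\qquad\text{whenever }f(x)\ge2\epsilon.\tag{15}$$
The plan is to combine profiles linearly into a function $\psi$, concentrated on small $p$, for which $T(\psi)$ is near $1$. Lemma 4 shows that this is incompatible with accuracy.

Let $G$ be the event that $U_1\ge n^{-2}$ and $|nU_k-k|\le\sqrt k\log^2n$ for all $k$. Bernstein's inequality for binomial variables gives $P(G)\to1$. Put $A=5|\gamma|+7$.

**Lemma 3.** *Let $f$ be bounded, and fix $x$ with $f(x)>0$. Suppose that $f$ has compact support, or that $w_k=0$ for $k>n/2$. If $n$ is large and $w$ is $(f(x)/2,1/4)$-accurate for $f$, then $\max_k|w_k|\le n^{3|\gamma|+5}$. Hence on $G$, for every function $g$,*
$$|T(g)|\le n^{A-1}\max_{k:\,w_k\ne0}|g(U_k)|.\tag{16}$$

*Proof.* Put $V(p)=vr_x(p)^d$. Then $V(p')-V(p)\ge(p'-p)/\|f\|$ for $p'>p$. Let $\mathcal I=[n^{-2},1)$ in the first case and $\mathcal I=[n^{-2},3/4]$ in the second. On $\mathcal I$ we have $n^{-2}/\|f\|\le V\le C$.

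Fix $k$ with $w_k\ne0$. Then $P\{U_k\notin\mathcal I\}=o(1)$, uniformly in $k$. The $k$th term of $T(h_x^\gamma)$ is $w_k(k/(nV(U_k)))^\gamma$. As a function of $U_k\in\mathcal I$, its difference quotients are at least $C^{-1}|w_k|n^{-3|\gamma|-2}$ in absolute value.

Given the other order statistics, $U_k$ is uniform on $(U_{k-1},U_{k+1})$, where $U_0=0$ and $U_{n+1}=1$. This interval is shorter than $n^{-2}$ with probability at most $1/n$. So (15) gives
$$3/4\le o(1)+Cn^{3|\gamma|+4}/|w_k|,$$
which is the first assertion. The second follows because $n^{-1}\le k/(nU_k)\le n^2$ on $G$. ∎

**Lemma 4.** *Let $f$ be positive and $C^1$ on some ball. Let $0<\beta<1$ and $C_*>0$, and let $p_0=p_0(n)$ satisfy $\eta_n:=(\log n/(np_0))^{1/2}\to0$. There is $c_1>0$ such that the following holds for large $n$. If $\psi\in C^1(0,1)$ satisfies*
$$\psi=0\ \text{ on }[n^{-\beta},1),\qquad|\psi(p)|+|p\psi'(p)|\le C_*\min(1,p_0/p),\tag{17}$$
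*and $P\{T(\psi)\ge1/2\}\ge3/4$, then $w$ is not $(c_1\eta_n,1/4)$-accurate for $f$.*

*Proof.* Inside a fixed smaller ball choose $M\ge n^\beta/C$ disjoint balls, each of $\mu$-measure $n^{-\beta}$. Let their centers be $x_1,\dots,x_M$.

Fix $j$, and put $h=h_{x_j}$ and $V(p)=p/h(p)$. For $p\le n^{-\beta}$, the number $1/V'(p)$ is the mean of $f$ over the sphere of radius $r_{x_j}(p)$ about $x_j$. So in this range, uniformly in $j$,
$$V'\asymp1,\qquad h\asymp1,\qquad|ph'|+|pV''|\le C.$$
Let $\eta=c_2\eta_n$ with $0<c_2\le1$, and put
$$\tilde V=V\cdot(1+\eta\psi h^{-\gamma})^{-1/\gamma},\qquad e(p)=\eta\min(1,p_0/p).$$
Then $(p/\tilde V)^\gamma=h^\gamma+\eta\psi$. By (17), both $\tilde V/V$ and $\tilde V'/V'$ are $1+O(e)$. Hence $\tau=V^{-1}\circ\tilde V$ is an increasing bijection of $(0,n^{-\beta})$, with $\tau(p)=p(1+O(e))$ and
$$\tau'(p)=\tilde V'(p)/V'(\tau(p))=1+O(e(p)).$$
Extend $\tau$ by the identity to $(0,1)$. Then $\varrho=(\tau^{-1})'$ is a probability density, and
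$$\int(\varrho-1)^2\le C\eta^2p_0=Cc_2^2\log n/n.$$

Put $Z(y)=\mu(B(x_j,|y-x_j|))$. Under $f$, the variable $Z(X_1)$ is uniform and $v|X_1-x_j|^d=V(Z(X_1))$ a.s. Therefore $f_j=f\cdot(\varrho\circ Z)$ is a density. It equals $f$ outside the $j$th ball, and $\int(f_j-f)^2/f=\int(\varrho-1)^2$. Under $f_j$, the vector $(vR_k(x_j)^d)_k$ has the law of $(\tilde V(U_k))_k$. So $S_w(x_j)$ has the law of $T(h^\gamma)+\eta T(\psi)$.

The functions $f_j-f$ live on disjoint balls, so $\int f_if_j/f=1$ for $i\ne j$. The $\chi^2$-divergence of $M^{-1}\sum_jf_j^{\otimes n}$ from $f^{\otimes n}$ is thus at most $n^{Cc_2^2}/M$. Fix $c_2$ so small that this tends to $0$.

Suppose that $w$ is $(c_1\eta_n,1/4)$-accurate for $f$. By (15) and the hypothesis on $T(\psi)$, the inequality
$$S_w(x_j)-f(x_j)^\gamma\ge(c_2/2-Cc_1)\eta_n$$
has probability at least $1/2$ under $f_j$. If $c_1$ is small enough, it implies $|\hat f_{n,w}(x_j)-f(x_j)|>c_1\eta_n$. So the event $\{\max_i|\hat f_{n,w}(x_i)-f(x_i)|>c_1\eta_n\}$ has probability at least $1/2$ under the mixture. Its probability under $f$ is then at least $1/2-o(1)$, which contradicts accuracy. ∎

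**Lemma 5.** *Let $Y$ be a polynomial of degree at most $D'$ in $U_1,\dots,U_n$, where $D'\ge1$. If $P\{|Y|\le b\}\ge3/4$, then $E|Y|\le(12D')^{D'}b$.*

*Proof.* This holds for the uniform law on any convex body, in any dimension; see [14, §2], the estimates for $L^q$-norms with $q=1$. The vector $(U_1,\dots,U_n)$ is uniform on a simplex. ∎

In the next two lemmas $f$ has a smooth zero of order $m$ at the origin, with leading Taylor term $Q\ge0$. Fix a unit vector $\theta$ with $Q(\theta)>0$. Put $D=d+m$ and
$$H(u,s)=h_{u\theta}(vs^D)^\gamma\quad(s>0),\qquad H(u,0)=f(u\theta)^\gamma.$$
From now on a function of $s$ is also regarded as a function of $p=vs^D$, so that $T$ can be applied to it.

**Lemma 6.** *There are functions $H_i$, $i\ge0$, on $[0,\infty)^2\setminus\{0\}$, homogeneous of degree $m\gamma+i$, such that for every $I$*
$$H(u,s)=\sum_{i<I}H_i(u,s)+O\big((u+s)^{m\gamma+I}\big)\qquad(u+s\to0).\tag{18}$$
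*The function $H_i(u,1)$ is $C^\infty$ in $u\ge0$, and $H_i(1,s)$ is a $C^\infty$ function of $s^{D/d}\ge0$. Moreover $H_0(u,s)=h^Q_{u\theta}(vs^D)^\gamma$ for $s>0$.*

*Proof.* Let $\mathcal A(t,y,r)$ be the mean of $t^{-m}f(t(y\theta+rz))$ over $|z|\le1$. For bounded $(y,r)$ it extends smoothly to $t=0$, where it is the mean of $Q$ over $B(y\theta,r)$. We have $H(ty,ts)=t^{m\gamma}\mathcal A(t,y,r)^\gamma$, where $r$ solves
$$r\,\mathcal A(t,y,r)^{1/d}=s^{D/d}.\tag{19}$$

Take $t=0$, $y,r\ge0$ and $(y,r)\ne0$. Then $\mathcal A>0$, and the left side of (19) has a positive derivative in $r$. For $r=0$ this follows from $Q(y\theta)>0$. For $r>0$ it follows because $Q$ has positive mean on every sphere: otherwise $Q$ would vanish on the cone spanned by that sphere, which has interior points. The left side also tends to infinity with $r$.

By the implicit function theorem, $r$ and $\mathcal A^\gamma$ are smooth functions of $(t,y,s^{D/d})$, for $(y,s)$ in any compact subset of the punctured quadrant and $t$ small. This $r$ is the only solution of (19), since the mass of a ball is monotone in its radius. Let $H_i(y,s)$ be the coefficient of $t^i$ in the Taylor expansion of $\mathcal A^\gamma$. Uniqueness of this expansion gives the homogeneity, and Taylor's formula on $y+s=1$ gives (18). ∎

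**Lemma 7.** *Let $I\ge1$ and $K>2I$ be integers. Let $F$ be a $C^\infty$ function of $s^{D/d}$ near $0$ with $F(0)=1$. There are numbers $\nu_0,\dots,\nu_L$ and a function $q$ on $(0,\infty)$, with $|q(t)|\le C\max(1,t)^{I+1}$, for which the functions*
$$\phi_i(s)=\sum_{l=0}^L\nu_lH_i(2^l,s),\qquad\Psi_t(s)=\sum_{i<I}t^i\phi_i(s/t)$$
*satisfy*
$$|(s\,d/ds)^j\phi_i(s)|\le C_j\min(s,1/s)^K\qquad(i<I,\ j\ge0),\tag{20}$$
$$\int_0^\infty q(t)\Psi_t(s)\frac{dt}t=F(s)+O(s^I)\qquad(s\to0).\tag{21}$$

*Proof.* Fix an integer $N\ge K+m|\gamma|+I$. Put $g_i(s)=H_i(1,s)=s^{m\gamma+i}H_i(1/s,1)$. By Lemma 6,
$$\begin{aligned}g_i(s)&=\sum_{j<N}a_{ij}s^{jD/d}+O(s^K)&&(s\to0),\\ g_i(s)&=\sum_{j<N}b_{ij}s^{m\gamma+i-j}+O(s^{-K})&&(s\to\infty).\end{aligned}\tag{22}$$
The remainders keep these bounds under every power of $s\,d/ds$.

Let $\mathcal E$ be the set consisting of $0,\dots,N-1$ and of the numbers $m\gamma+i-jD/d$ with $0\le i<I$, $0\le j<N$. Define $\nu_l$ by
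$$\sum_l\nu_lz^l=\prod_{e\in\mathcal E}(z-2^e).$$
All roots of this polynomial are simple. In
$$\phi_i(s)=\sum_l\nu_l2^{l(m\gamma+i)}g_i(2^{-l}s),$$
every power displayed in (22) cancels. This proves (20).

The Mellin transform $\Phi(z)=\int_0^\infty s^{-z}\phi_0(s)\,ds/s$ is therefore holomorphic for $|\operatorname{Re}z|<K$. We claim that $\Phi(0)\ne0$. Let $\Gamma$ be a primitive of $g_0(s)/s$. Then $\sum_l\nu_l2^{lm\gamma}\Gamma(2^{-l}s)$ is a primitive of $\phi_0(s)/s$. Integrate (22) to expand $\Gamma$ at $0$ and at $\infty$. The powers cancel as before, and the constants cancel because $m\gamma\in\mathcal E$. Only the logarithms contribute to the two limits, and we obtain
$$\Phi(0)=(a_{00}-b)\,\log2\,\sum_ll\,\nu_l2^{lm\gamma},$$
where $b$ is the coefficient of $s^0$ in the expansion of $g_0$ at infinity.

The last sum is nonzero, because $2^{m\gamma}$ is a simple root. Also $a_{00}=Q(\theta)^\gamma$. If $\gamma<0$, then $b=0$. If $\gamma=1$, then $b=(d/D)Q(\theta)$ by Lemma 2. This proves the claim.

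For $0\le\sigma\le I$ and a polynomial $\pi$, the substitution $t=s/u$ gives
$$\int_0^\infty t^\sigma\pi(\log t)\Psi_t(s)\frac{dt}t=s^\sigma\sum_{j\ge0}\frac{\Phi^{(j)}(\sigma)}{j!}\pi^{(j)}(\log s)+\sum_{1\le i<I}s^{\sigma+i}\tilde\pi_i(\log s)\tag{23}$$
with certain polynomials $\tilde\pi_i$. The integrals converge since $\sigma+i<K$. As $\Phi$ is not identically zero, some $\Phi^{(j)}(\sigma)$ is nonzero. Hence the operator $\pi\mapsto\sum_j\Phi^{(j)}(\sigma)\pi^{(j)}/j!$ maps the real polynomials onto themselves.

Up to $O(s^I)$, the function $F$ is a combination of the powers $s^\sigma$ with $\sigma=0,1/d,2/d,\dots,I$. Take $q(t)=\sum_\sigma t^\sigma\pi_\sigma(\log t)$ over these exponents, with $\pi_0=1/\Phi(0)$. Choose the remaining $\pi_\sigma$ in increasing order of $\sigma$, using (23), so that the terms with exponent $\sigma$ on the two sides of (21) agree. All terms left over have exponent greater than $I$, so (21) holds. Since $\pi_0$ is constant, $q$ has the stated bound. ∎

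**Proof of Theorem 2.** We may place the zero at the origin. Decreasing $\delta$ enlarges the class of weights, so we may assume $\delta<1/3$. Put
$$t_0=\varepsilon_n(m)^{1/m},\quad p_0=vt_0^D,\quad s_1=(2n^{-\delta}/v)^{1/D},\quad t_1=\sqrt{s_1},\quad\kappa=\frac m{d+3m}.\tag{24}$$
For large $n$ we have $t_0<s_1<t_1<1$ and $np_0\ge n^{2\kappa}$. The number $\eta_n$ of Lemma 4 equals $v^{-1/2}t_0^m$.

Choose $I$ so that $t_1^It_0^{-m}\le n^{-A}$ for large $n$. Then choose $K>\max(2I,AD/\kappa)$. Fix a small $u_*>0$, so that $f$ is smooth and positive near $u_*\theta$, and put $F(s)=H(u_*,s)/H(u_*,0)$. By the implicit function theorem, $F$ is a smooth function of $s^{D/d}$ near $0$. Apply Lemma 7, and set $\alpha=1/(10(L+1))$.

Suppose that $w$ is $(\epsilon,\alpha)$-accurate for $f$, where $\epsilon=ct_0^m$. We derive a contradiction for small $c$ and large $n$.

On $G$, every $U_k$ with $w_k\ne0$ is at most $2n^{-\delta}$. By (16), changing a function by $O(n^{-A})$ on $s\le s_1$, and arbitrarily elsewhere, changes its image under $T$ by $O(1/n)$ on $G$.

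*Step 1: one scale.* Let $t_0\le t\le t_1$. By (18) and the choice of $I$,
$$t^{-m\gamma}\sum_l\nu_lH(2^lt,s)=\Psi_t(s)+O(n^{-A}),\qquad0\le s\le s_1.\tag{25}$$
Since $\Psi_t(0)=0$, the case $s=0$ gives $t^{-m\gamma}\sum_l\nu_lf(2^lt\theta)^\gamma=O(n^{-A})$.

We have $f(2^lt\theta)\asymp t^m$, which is at least $2\epsilon$ if $c$ is small. Apply (15) at these $L+1$ points. Outside an event of probability at most $1/10+o(1)$, the event $G$ occurs and
$$|T(\Psi_t)|\le C\epsilon t^{-m}.\tag{26}$$

*Step 2: a bound in the mean.* The exceptional event in (26) depends on $t$, so we need a moment bound before we can integrate over $t$. We get it by approximating $T(\Psi_t)$ on $G$ by a polynomial.

If $k\le n^\kappa$, then $U_k\le2n^{\kappa-1}\le2n^{-\kappa}p_0$ on $G$. By (20), the value of $\Psi_t$ at $p=U_k$ is $O(n^{-\kappa K/D})=O(n^{-A})$. These terms contribute $O(1/n)$ in all.

If $k>n^\kappa$, then $z_k=nU_k/k$ satisfies $|z_k-1|\le n^{-\kappa/3}$ on $G$. The $k$th term of $T(\Psi_t)$ is $w_k$ times the value at $z_k$ of
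$$z\mapsto z^{-\gamma}\Psi_t\big((kz/(nv))^{1/D}\big).$$
By (20), each derivative of this function is bounded on $[1/2,2]$, uniformly in $k$, $n$ and $t\le1$. Replace it by its Taylor polynomial at $z=1$ of a fixed degree $D'\ge3A/\kappa$. By Lemma 3 the total error is $O(1/n)$.

So there is a polynomial $Y_t$ in $U_1,\dots,U_n$, of degree at most $D'$, with $|T(\Psi_t)-Y_t|\le C/n$ on $G$. By (26), $P\{|Y_t|\le C\epsilon t^{-m}\}\ge3/4$. Lemma 5 now gives
$$E\big[|T(\Psi_t)|1_G\big]\le C\epsilon t^{-m},\qquad t_0\le t\le t_1.\tag{27}$$

*Step 3: all scales.* Define
$$\psi=\zeta(n^\delta p/2)\int_0^{t_0}q(t)\Psi_t(s)\frac{dt}t,\qquad\psi_1=\int_{t_0}^{t_1}q(t)\Psi_t(s)\frac{dt}t.$$
Since $q$ is bounded on $(0,1]$, (20) gives
$$|\psi|+|p\,d\psi/dp|\le C\int_0^{t_0}\min(s/t,t/s)^K\frac{dt}t\le C\min(1,t_0/s)^K.$$
As $K\ge D$, the function $\psi$ satisfies (17) with $\beta=\delta/2$ and with $C_*$ independent of $c$.

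For $s\le s_1$, the part of the integral (21) over $t>t_1$ is $O((s_1/t_1)^K)=O(n^{-A})$. Hence $F=\psi+\psi_1+O(n^{-A})$ on $s\le s_1$, and on $G$
$$T(\psi)=T(F)-T(\psi_1)+O(1/n).\tag{28}$$
By (15) at $u_*\theta$, we have $|T(F)-1|\le C\epsilon$ with probability at least $9/10$. By (27),
$$E\big[|T(\psi_1)|1_G\big]\le C\epsilon\int_{t_0}^{t_1}t^{-m}\frac{dt}t\le Cc.$$
For small $c$ and large $n$, Markov's inequality and (28) give $P\{T(\psi)\ge1/2\}\ge3/4$. If also $c\le c_1v^{-1/2}$, this contradicts Lemma 4. So (7) holds.

By (7), the event that $\|\hat f_{n,w}-f\|>c\,\varepsilon_n(m)$ for infinitely many $n$ has probability at least $\alpha$. It is invariant under finite permutations of the sample sequence. By the Hewitt–Savage law its probability is $1$, which proves (8). ∎

**Proof of Theorem 3.** Take $m=2$, $D=d+2$, $Q(x)=|x|^2$ and any unit vector $\theta$.

*The densities.* Let $f_0$ be a compactly supported $C^\infty$ density equal to a constant $b_0>0$ on $B(0,4)$. Let $f_1$ be a $C^\infty$ density which equals $f_0$ outside $B(0,1)$, equals $|x|^2$ near $0$, and is positive on $B(0,1)\setminus\{0\}$. For $|u|<1$ put
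$$\Delta_\gamma(u,p)=h^{f_1}_{u\theta}(p)^\gamma-h^{f_0}_{u\theta}(p)^\gamma.$$
Every ball $B(u\theta,r)$ with $r\ge2$ has the same mass under $f_0$ and $f_1$. So $\Delta_\gamma=0$ for $p\ge p^*=2^dvb_0$. For $0<p<3^dvb_0$ it is smooth by the implicit function theorem. Hence it is smooth on $(-1,1)\times(0,1)$. For $u\ge0$ and small $u+s$ it equals $H_0(u,s)-b_0^\gamma$, where $H_0$ is the homogeneous function of Lemma 6.

Put $\xi(p)=\frac12\partial_u^2\Delta_1(0,p)$. This function is smooth and vanishes for $p\ge p^*$. By Lemma 2 it equals $d/D$ near $0$. For a small fixed $b_1>0$, the function $V(p)=p/(b_0+b_1\xi(p))$ has a positive derivative, is linear near $0$, and equals $p/b_0$ for $p\ge p^*$. Define $f_2(y)=(V^{-1})'(v|y|^d)$ for $|y|\le3$, and $f_2=f_0$ elsewhere. This is a compactly supported $C^\infty$ density with
$$h_0^{f_2}=h_0^{f_0}+b_1\xi,\qquad f_2(0)=f_0(0)+b_1d/D.\tag{29}$$

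*The function $\psi$.* Put $\xi_\gamma=\xi$ and $b=d/D$ if $\gamma=1$. Put $\xi_\gamma=0$ and $b=0$ if $\gamma<0$. For a large fixed $N$, solve the Vandermonde system
$$\sum_{l=0}^N\nu_l2^{2l\gamma}=1,\qquad\sum_{l=0}^N\nu_l2^{lj}=0\quad(0\le j<N,\ j\ne2\gamma).$$
With $t_0$ and $p_0$ as in (24), define
$$\psi^*(p)=t_0^{-2\gamma}\sum_l\nu_l\Delta_\gamma(2^lt_0,p)-\xi_\gamma(p).$$

For $s\le t_0$ we have $\psi^*=\sum_l\nu_lH_0(2^l,s/t_0)-b$. For $s\ge t_0$ and $0\le u\le2^Nt_0$,
$$|\partial_u^N\Delta_\gamma|+|p\,\partial_p\partial_u^N\Delta_\gamma|\le Cs^{2\gamma-N}.$$
This follows from homogeneity when $s$ is small, and otherwise from smoothness and the vanishing for $p\ge p^*$. In the Taylor expansion of $\psi^*$ in $u$, all terms of degree below $N$ cancel. So in both ranges
$$|\psi^*|+|p\,d\psi^*/dp|\le C\min(1,p_0/p)^{(N-2)/D}.\tag{30}$$
Put $\psi=\zeta(p/\sqrt{p_0})\,\psi^*/(1-b)$, and note that $p_0\le n^{-1/3}$ for large $n$. If $N$ is large enough, (30) shows that $\psi$ satisfies (17) with $\beta=1/7$, and that $(1-b)\psi-\psi^*=O(n^{-A})$ on $(0,1)$.

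*Conclusion.* Let $\alpha=1/(10(2N+4))$ and $\epsilon=ct_0^2$. Suppose that $w$ is $(\epsilon,\alpha)$-accurate for each of $f_0,f_1,f_2$. Apply (15) to $f_0$ and $f_1$ at the points $2^lt_0\theta$, and to $f_0$ and $f_2$ at $0$. By (29), with probability at least $9/10$,
$$T(\xi_\gamma)=b+O(\epsilon),\qquad T(\psi^*)=1-b+O(c).$$
Lemma 3, applied to $f_0$, gives $(1-b)T(\psi)=T(\psi^*)+O(1/n)$ on $G$. So $P\{T(\psi)\ge1/2\}\ge3/4$ for small $c$ and large $n$. For small $c$ this contradicts Lemma 4 applied to $f_0$.

Thus for every large $n$, inequality (7) holds for one of the three densities. For a given sequence of weights, one density occurs for infinitely many $n$, and the Hewitt–Savage law gives (8) for that density. ∎
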